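\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\Tor}{\mathbb T}
\newcommand{\gen}{\mathcal L}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sM}{\mathsf M}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Polynomial-Time Flows and Normalizing Constants\\
for Nearly Log-Concave Targets with a Poincar\'e Inequality}
\author{Claude}
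\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transport map provides importance weights and a normalizing constant, which
a Markov chain does not. We ask when fast mixing on the target is enough to
compute such a map. Let $\pi\propto e^{-V}$ on $\R^d$ have Poincar\'e constant
$\CP$, a known bound on its second moment, and $-KI\preceq\nabla^2V\preceq LI$.
If $K\CP\le c/\log(2d/\varepsilon)$, we construct an affine coupling flow that
is accurate to $\varepsilon$ in total variation and is evaluated in polynomial
time. The flow uses auxiliary Gaussian coordinates and Borel conditioners that
call $\nabla V$. A single weight estimates the normalizing constant with mean
relative error at most $2\varepsilon$. Nothing is assumed about tempered or
smoothed versions of the target. The main tool is a dimension-free theorem,
proved with Hermite polynomials: after a weak Gaussian observation of a prior
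with a Poincar\'e inequality, the Poisson equation of the posterior can be
solved up to an exponentially small mean-square residual. For fixed
$\varepsilon$ the curvature condition is sharp up to a factor $O(\log^2d)$,
since at $K\CP=O(\log d)$ both tasks need $\exp(\Omega(d/\log d))$ evaluations
of the target in the worst case.
\end{abstract}

\section{INTRODUCTION}

Markov chain Monte Carlo (MCMC) draws from a density $\pi=e^{-V}/Z$ without
knowing $Z$. Convexity is not needed for this to be efficient. If $V$ has a
bounded Hessian and $\pi$ satisfies the Poincar\'e inequality
\begin{equation}
\Var_\pi(f)\le\CP\,\E_\pi|\nabla f|^2 ,
\label{eq:PI}
\end{equation}
then the Langevin algorithm samples it in polynomial time from a reasonable
start \citep{chewi2022}.

Transport methods aim for more. They seek a bijection $T$ with a known
Jacobian that pushes a Gaussian close to $\pi$
\citep{parno2018,dinh2017,hoffman2019}. Such a map yields importance weights,
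and hence $Z$. \citet{liu2026} show that it also yields control variates,
because the Hermite solutions of the Gaussian Poisson equation can be carried
through $T$. Their gains require an accurate map, and their experiments show
the advantage passing from reweighting to chains as the map deteriorates.
This raises the question of whether an accurate map can be computed whenever a
chain mixes. The usual constructions join the Gaussian to $\pi$ through
intermediate distributions, and \eqref{eq:PI} says nothing directly about
those.

This paper shows that the answer depends on the scale-free number
\[
\nu=K\CP,\qquad\text{where }\nabla^2V\succeq-KI,
\]
which measures the failure of log-concavity on the length scale of the target.
Suppose that the Hessian and the second moment are polynomially bounded. If
$\nu\le c/\log(2d/\varepsilon)$, an explicit coupling flow with auxiliary
Gaussian coordinates reaches total variation error $\varepsilon$ in polynomial
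time, and its weight estimates $Z$ (Corollary~\ref{cor:main}). For every
$\nu\le1/32$, the same flow gives $\log Z$ up to an additive error
$O(1+d\,2^{-1/(16\nu)})$ (Theorem~\ref{thm:flow}). When $\nu$ is a large
multiple of $\log d$, no method succeeds on all targets with fewer than
$\exp(cd/\log d)$ evaluations (Theorem~\ref{thm:lower}), although sampling
remains polynomial.

The positive results rest on a stability property of \eqref{eq:PI} that needs
no curvature bound (Theorem~\ref{thm:poisson}). Observe $X\sim\pi$ in Gaussian
noise of variance $1/t$. Individual posteriors can have a much larger
Poincar\'e constant than the prior. On average over the observation, however,
every fixed test function relaxes on the time scale $\CP$, apart from a
fraction $\exp(-\Omega(1/(t\CP)))$ of its variance. This covers precisions
$t\lesssim1/(\CP\log d)$. Precisions $t\ge2K$ give strongly log-concave
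posteriors, and the two ranges meet when $\nu\lesssim1/\log d$.

Section~\ref{sec:background} fixes the setting and Section~\ref{sec:related}
reviews earlier work. Section~\ref{sec:main} states the results, and
Section~\ref{sec:practical} discusses their scope. All proofs are in
Appendix~\ref{app:proofs}.

\section{BACKGROUND}
\label{sec:background}

\subsection{Flows and weights}

Write $\rho$ for the standard Gaussian law, or its density, in any dimension.
An affine coupling layer maps $(z_A,z_B)$ to
$(z_A,z_B\odot e^{s(z_A)}+b(z_A))$. It is a bijection for any Borel
conditioners $s$ and $b$, and by Fubini's theorem it changes volume by the
factor $\exp\sum_is_i(z_A)$. A coupling flow $T$ is a composition of such
layers.

As in augmented and stochastic flows \citep{huang2020,wu2020}, we allow
auxiliary coordinates, so the target is $\Pi=\pi\otimes\rho$. The normalized
weight is $w=d(T^{-1}_\#\Pi)/d\rho$. The quantity that can be computed is
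$W=Zw$, and
\begin{equation}
\E_\rho W=Z,\qquad
\TV(T_\#\rho,\Pi)=\tfrac12\E_\rho|w-1|=1-\E_\rho\min\{1,w\}.
\label{eq:weights}
\end{equation}
The error in \eqref{eq:weights} concerns the joint law of all coordinates. A
Markov chain makes only the first marginal accurate, which does not control
$w$.

The transformed random walk of \citet{liu2026} proposes
$z'=\beta z+\sqrt{1-\beta^2}\,\xi$ with $\xi\sim\rho$ and accepts with
probability $\min\{1,w(z')/w(z)\}$. When $w\equiv1$ it is a Gaussian
autoregression, whose eigenfunctions are the orthonormal Hermite polynomials
$H_\kappa$, $\kappa\in\mathbb N^d$.

\subsection{Gaussian observations}

Let $X\sim\pi$ and $\xi\sim\rho$ be independent, and put
$\theta=tX+\sqrt t\,\xi$. The law of $X$ given $\theta$ is
\begin{equation}
\pi_{t,\theta}\propto e^{-U_{t,\theta}},\qquad
U_{t,\theta}(x)=V(x)-\theta\cdot x+\tfrac t2|x|^2 .
\label{eq:posterior}
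\end{equation}
Increasing $t$ gives the stochastic localization of \citet{eldan2013}. The
Langevin diffusion for \eqref{eq:posterior} has generator
$\gen=\Delta_x-\nabla U_{t,\theta}\cdot\nabla_x$. We let $\gen$ act on
functions $f(x,\theta)$ with $\theta$ held fixed. For such functions,
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the joint law of
$(X,\theta)$.

\section{RELATED WORK}
\label{sec:related}

Normalizing constants of log-concave densities are computable in polynomial
time by annealing \citep{lovasz2006,ge2020}. Beyond convexity, the general
guarantees that we know involve the whole annealing path.
\citet{andrieu2016} assume Poincar\'e inequalities along it. \citet{guo2025}
bound the cost of annealed importance sampling by its Wasserstein action, which
can be large. Tempering can make the Poincar\'e constant exponentially worse
than at either endpoint \citep{chehab2025}. Our hypotheses concern the target
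only.

Sampling by stochastic localization is due to \citet{elalaoui2022}. Estimating
its drift by an inner Langevin chain is the idea of \citet{huang2024} and
\citet{grenioux2024}, and our flow is a variant of their algorithms.
\citet{guo2025} turn such samplers into estimators of $Z$, given accurate
drifts, and \citet{he2025b} obtain polynomial bounds by assuming smoothness
along the entire noising path. The drift can be hard to compute even when
sampling is easy, according to \citet{ghio2023} and \citet{montanari2025}. What
we add is a proof that the inner chain estimates it. Localization is usually
used in the opposite direction, to pass functional inequalities from
posteriors to the prior \citep{chen2022,huang2025}.

Several ingredients of the proofs are borrowed. Iterating \eqref{eq:PI} after
subtracting a suitable polynomial appears in moment methods
\citep{kothari2017,liuli2022}. The resolvent bound on ergodic averages follows
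\citet{kipnis1986}, and the resampling step is that of particle MCMC
\citep{andrieu2010}. Exponential lower bounds such as that of \citet{he2025a}
use targets that are also hard to sample. Ours hides a period, as in
\citet{simon1997}, in a flat torus whose dual lattice has no short vectors, a
geometry studied by \citet{khot2006}.

\section{FLOWS FROM MARKOV CHAINS}
\label{sec:main}

We use the following conditions, whose constants are known to the algorithm.
Running time counts real arithmetic operations and evaluations of $V$ and
$\nabla V$.

\begin{assumption}
\leavevmode
\begin{enumerate}
\item[(A1)] $\pi$ has a positive continuous density and satisfies
\eqref{eq:PI}.
\item[(A2)] $V$ is twice continuously differentiable,
$-KI\preceq\nabla^2V\preceq LI$ with $0<K\le L$, and $\E_\pi|X|^2\le R^2$.
\end{enumerate}
\end{assumption}

\subsection{The Poisson Equation after a Weak Observation}

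\begin{theorem}
\label{thm:poisson}
Assume \textup{(A1)}. Let $k\ge1$ be an integer and $0<t\le1/(16k\CP)$. For
$F\in L^2(\pi)$ put $u=F(X)-\E[F(X)\,|\,\theta]$.
\begin{enumerate}
\item[(i)] If $f(x,\theta)$ and its weak gradient $\nabla_xf$ are square
integrable, then
\begin{equation}
|\langle u,f\rangle|\le\|u\|
\Big\{\tfrac43\sqrt{\CP}\,\|\nabla_xf\|+2^{1-k}\|f\|\Big\}.
\label{eq:key}
\end{equation}
\item[(ii)] If \textup{(A2)} also holds and $\lambda>0$, then
$G=(\lambda-\gen)^{-1}u$ satisfies
\begin{equation}
\langle u,G\rangle=\lambda\|G\|^2+\|\nabla_xG\|^2
\le\Big(\tfrac{16}9\CP+\frac{4^{1-k}}\lambda\Big)\|u\|^2 .
\label{eq:resolvent}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:poisson}. With $\lambda=4^{1-k}/\CP$, part
(ii) says that $G$ solves the Poisson equation $-\gen G=u$ up to a residual of
norm at most $2^{2-k}\|u\|$, and that
$\|\nabla_xG\|\le\frac53\sqrt{\CP}\|u\|$. Up to the factor $5/3$, this is the
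gradient bound that one would have if every posterior inherited the constant
of the prior.

The argument expands in Hermite polynomials of the noise $\xi$. Differentiating
a coefficient in $x$ moves one Hermite degree up and gains a factor of order
$\sqrt t$. The Poincar\'e inequality therefore forces a function with small
$x$-gradient to be a polynomial in $\theta$ plus a term of high degree. The
same estimate shows that $u$ has very little mass at high degrees.

\subsection{The Flow and Its Weights}

Rescale $x$ so that $\CP=1$. The flow has $J$ stages of length $h$, with
$t_*=Jh$. Each stage runs an inner chain for an integer time $N$ with step
$\eta$, where $1/\eta$ is an integer. The input is standard Gaussian and
consists of $\xi_0,\dots,\xi_J\in\R^d$ and seeds $\omega$, $\zeta_j$,
$\upsilon_j$.

Use $\omega$ to run the Langevin algorithm on $\pi$, and call its output
$x_{0,0}$. Set $\theta_0=0$. For $j=0,\dots,J-1$:
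\begin{enumerate}
\item From $x_{j,0}$, run $N/\eta$ steps of
$x\leftarrow x-\eta\nabla U_{jh,\theta_j}(x)+\sqrt{2\eta}\,\zeta$, taking the
noises $\zeta$ from $\zeta_j$. Let $x_{j,1},\dots,x_{j,N}$ be the states at
times $1,\dots,N$, and let $\bar x_j$ be their mean.
\item Set $y_j=h\bar x_j+\sqrt h\,\xi_j$ and $\theta_{j+1}=\theta_j+y_j$.
\item Use $\upsilon_j$ to choose $i\in\{1,\dots,N\}$ with probability
proportional to $\exp(y_j\cdot x_{j,i}-h|x_{j,i}|^2/2)$, and set
$x_{j+1,0}=x_{j,i}$.
\end{enumerate}
The output of $T$ consists of the unchanged seeds and
\[
X=\frac{\theta_J}{t_*}+\frac{\xi_J}{\sqrt{t_*}},\qquad
\xi_j'=\frac{y_j-hX}{\sqrt h}\quad(j<J).
\]
Since $\bar x_j$ depends only on the seeds and on $y_0,\dots,y_{j-1}$, the map
$T$ is a composition of $J+2$ affine coupling layers with constant scales. Its
weight is
\[
W=t_*^{-d/2}\,e^{-V(X)}\,
\frac{\prod_{j<J}\rho(\xi_j')}{\prod_{j\le J}\rho(\xi_j)} .
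\]

\begin{theorem}
\label{thm:flow}
Assume \textup{(A1)}, \textup{(A2)} and $\nu=K\CP\le1/32$. Let
$\varepsilon\in(0,1)$ and $D=d\,2^{-1/(16\nu)}$. The parameters can be chosen so
that $T$, $T^{-1}$ and $W$ are evaluated in time polynomial in $d$, $L\CP$,
$LR^2$, $1/\nu$ and $1/\varepsilon$, and
\begin{enumerate}
\item[(i)] $\TV(T_\#\rho,\Pi)\le\varepsilon+\sqrt D$;
\item[(ii)] $|\log W-\log Z|\le20(1+D)$ with probability at least
$0.9-\varepsilon$ under $\rho$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:main}
Let $\varepsilon\in(0,1)$, and assume \textup{(A1)}, \textup{(A2)} and
\[
K\CP\le\frac1{16\log_2(4d/\varepsilon^2)} .
\]
Then there is a flow of the above form, evaluated in time polynomial in $d$,
$L\CP$, $LR^2$ and $1/\varepsilon$, with $\TV(T_\#\rho,\Pi)\le\varepsilon$. Its
weight satisfies $\E W=Z$ and $\E|W/Z-1|\le2\varepsilon$. For every step size,
the transformed random walk started from $\rho$ coincides with the Gaussian
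autoregression for $m$ steps with probability at least
$1-(2m+1)\varepsilon$.
\end{corollary}

Both are proved in Appendix~\ref{app:flow}. The purpose of step 3 is to keep
the inner chain in equilibrium as $\theta$ moves. We then need only the
accuracy of its stationary averages, which Theorem~\ref{thm:poisson} provides,
and never its mixing time.

\subsection{The Limit of Reweighting}

A condition on $\nu$ is necessary for every method, however the map is
parametrized or trained.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all
large $d$, with $\ell=cd/\log d$. Let $\mathcal V$ be the class of smooth
potentials satisfying \textup{(A1)} and \textup{(A2)} with $K=L=1$, $R^2=Cd$ and
$\CP=C\log d$. Consider a randomized algorithm that makes at most $e^\ell$
queries, each returning $V$ and all its derivatives at one point.
\begin{enumerate}
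\item[(i)] It cannot estimate $\log Z$ to within $\ell$ with probability at
least $2/3$ for every $V\in\mathcal V$.
\item[(ii)] If it outputs $W\ge0$ with $\E W\le Z$ for every $V\in\mathcal V$,
then $\E\min\{1,W/Z\}\le e^{-\ell}$ for some $V\in\mathcal V$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By \eqref{eq:weights}, part (ii)
applies to any procedure that produces a flow for each target in $\mathcal V$,
if its training and one evaluation of its weight fit within the budget. On some
target the expected total variation error is then at least $1-e^{-\ell}$. Part
(ii) also covers annealed importance sampling and unbiased sequential Monte
Carlo.

\section{PRACTICAL CONSIDERATIONS}
\label{sec:practical}

\subsection{Cost and Regularity}

Theorem~\ref{thm:flow} is a complexity result. We have not optimized the
parameters, and the polynomial has a large degree. The flow needs no training,
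but it calls $\nabla V$ at every evaluation and has polynomially many auxiliary
coordinates. Step 3 makes its conditioners discontinuous. We control the
weights in $L^1$ only, so we do not obtain the pointwise bounds on $w$ assumed
in parts of \citet{liu2026}.

\subsection{Combining with a Learned Map}

Corollary~\ref{cor:main} can be applied to the pull-back of $\pi$ under a
trained diffeomorphism. If that pull-back satisfies the hypotheses, the learned
map can be completed to an accurate one at polynomial cost, even when its own
weights are degenerate. The identity $\E W=Z$ does not rely on the hypotheses,
so $\log W\le\log Z+s$ holds with probability at least $1-e^{-s}$ even if they
fail.

\section{CONCLUSION}

For smooth targets with $K\CP\lesssim1/\log d$, a Poincar\'e inequality for the
target alone gives an accurate augmented flow and the normalizing constant in
polynomial time. For $K\CP\gtrsim\log d$, chains can be faster than every
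reweighting method by a nearly exponential factor. The range between these two
thresholds is not resolved here. It would also be useful to remove the
auxiliary coordinates and to obtain bounded weights.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\LARGE Supplementary Materials}
\end{center}

\section{PROOFS}
\label{app:proofs}

\subsection{Notation}

The letters $c$ and $C$ denote positive absolute constants that may change
between occurrences, and $|\cdot|$ is the Euclidean norm. We use the following
standard facts \citep{bakry2014}. Inequality \eqref{eq:PI} extends to square
integrable functions with square integrable weak gradients, and it implies that
$\pi$ has moments of all orders. It tensorizes, and it holds with constant
$1/a$ if $\nabla^2V\succeq aI$. The Gaussian log-Sobolev inequality reads
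$\KL(\mu\|\gamma)\le\frac1{2t}\E_\mu|\nabla\log(d\mu/d\gamma)|^2$ for
$\gamma=\N(m,I/t)$. In Appendices~\ref{app:poisson} and~\ref{app:flow} we
rescale so that $\CP=1$.

\subsection{Proof of Theorem~\ref{thm:poisson}}
\label{app:poisson}

For a square integrable $f(x,\theta)$, scalar or vector valued, put
\[
f_\kappa(x)=\E\big[f(x,tx+\sqrt t\,\xi)H_\kappa(\xi)\big],\qquad
\|f\|_j^2=\sum_{|\kappa|=j}\E_\pi|f_\kappa|^2 ,
\]
where $|\kappa|=\sum_i\kappa_i$. Then $\|f\|^2=\sum_{j\ge0}\|f\|_j^2$. We call
$j$ the level. The function $F(X)$ lies entirely at level zero.

\begin{lemma}
\label{lem:subtract}
Let $1\le m\le k$, and let $f$ and $\nabla_xf$ be square integrable. There is a
polynomial $p(\theta)$ such that $r=f-p$ agrees with $f$ at all levels
$j\ge m$, and
\begin{equation}
\|r\|_j\le4^{j-m}\|f\|_m+\sum_{i=j}^{m-1}4^{j-i}\|\nabla_xf\|_i ,
\qquad 0\le j<m .
\label{eq:subtract}
\end{equation}
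\end{lemma}

\begin{proof}
Write $f_\kappa(x)=\int f(x,\sqrt t\,y)(H_\kappa\rho)(y-\sqrt t\,x)\,dy$. The
identity
$\partial_i(H_\kappa\rho)=-\sqrt{\kappa_i+1}\,H_{\kappa+e_i}\rho$ gives the weak
derivative
\[
\partial_if_\kappa=(\partial_{x_i}f)_\kappa
+\sqrt{t(\kappa_i+1)}\,f_{\kappa+e_i}.
\]
The integrands are locally integrable in $x$ by Cauchy--Schwarz, since the
density of $\pi$ is locally bounded below. Moreover,
$\sum_{|\kappa|=j}\sum_i(\kappa_i+1)\E_\pi f_{\kappa+e_i}^2
=(j+1)\|f\|_{j+1}^2$. For $j<k$ we have $t(j+1)\le1/16$, and therefore
\begin{equation}
\Big(\sum_{|\kappa|=j}\E_\pi|\nabla f_\kappa|^2\Big)^{1/2}
\le\|\nabla_xf\|_j+\tfrac14\|f\|_{j+1}.
\label{eq:ladder}
\end{equation}

The function $H_\kappa(\theta/\sqrt t)=H_\kappa(\xi+\sqrt tX)$ equals
$H_\kappa(\xi)$ plus terms of lower level. So the linear map
$p\mapsto(\E_\pi p_\kappa)_{|\kappa|<m}$, defined on polynomials in $\theta$ of
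degree less than $m$, is triangular with unit diagonal. We can thus choose $p$
so that $\E_\pi r_\kappa=0$ for all $|\kappa|<m$.

This $p$ has no component at levels $j\ge m$, and $\nabla_xr=\nabla_xf$. Apply
\eqref{eq:PI} to each $r_\kappa$, and then \eqref{eq:ladder} to $r$, to obtain
$\|r\|_j\le\|\nabla_xf\|_j+\frac14\|r\|_{j+1}$ for $j<m$. Iterating gives
\eqref{eq:subtract}.
\end{proof}

\paragraph{Decay of the levels of $u$.}
Put $a_j=\|u\|_j$ and $b_m=(\sum_{j\ge m}a_j^2)^{1/2}$. For $1\le m\le k$,
apply the lemma to $f=\E[F(X)\,|\,\theta]$, for which $\nabla_xf=0$. The
remainder $r$ is a function of $\theta$, so $\langle u,r\rangle=0$. At levels
$j\ge m$ we have $r=f=-u$. Hence
\[
b_m^2\le\sum_{j<m}a_j\|r\|_j\le a_m\sum_{j<m}4^{j-m}a_j .
\]
Since $a_m\le b_m$, induction on $m$ gives
\begin{equation}
a_m\le b_m\le\sum_{j<m}4^{j-m}a_j\le4^{-m}\sum_{j<m}2^ja_0\le2^{-m}a_0,
\qquad1\le m\le k .
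\label{eq:decay}
\end{equation}

\paragraph{Part (i).}
Apply the lemma to the given $f$ with $m=k$. As $u$ is orthogonal to
$p(\theta)$,
\[
|\langle u,f\rangle|=|\langle u,r\rangle|
\le b_k\|f\|+\|f\|\sum_{j<k}4^{j-k}a_j
+\sum_{j\le i<k}4^{j-i}a_j\|\nabla_xf\|_i .
\]
By \eqref{eq:decay}, each of the first two terms is at most
$2^{-k}\|u\|\|f\|$. In the third, apply Cauchy--Schwarz for each fixed value of
$i-j$. This bounds it by $\frac43\|u\|\|\nabla_xf\|$.

\paragraph{Part (ii).}
The operator $-\gen$ is nonnegative and self-adjoint, with quadratic form
$\|\nabla_xf\|^2$. Thus
$S:=\langle u,G\rangle=\lambda\|G\|^2+\|\nabla_xG\|^2$ is finite. Part (i) and
Cauchy--Schwarz give
$S\le\|u\|(\frac{16}9+4^{1-k}/\lambda)^{1/2}S^{1/2}$, which is
\eqref{eq:resolvent}. \qed

\subsection{Proof of Theorem~\ref{thm:flow} and Corollary~\ref{cor:main}}
\label{app:flow}

After rescaling, $K=\nu$. Inequality \eqref{eq:PI} gives $\E|X-\E X|^2\le d$
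and $\E|X-\E X|^4\le d^2+4d\le5d^2$. Integration by parts gives
$\E_\pi(\partial_iV)^2=\E_\pi\partial_i^2V\le L$. It also gives
$\mathrm{Cov}_\pi(X_i,\partial_iV)=1$, whence $L\ge1$. Let
$k=\lfloor1/(32\nu)\rfloor\ge1$.

\begin{lemma}
\label{lem:average}
Draw $(X,\theta)$ at precision $t\ge0$, and run the diffusion with generator
$\gen$ from $X$. Let $\bar x$ be its average over the times $1,\dots,N$. Then
\[
\E\big|\bar x-\E[X\,|\,\theta]\big|^2
\le\frac{3d}{\nu N}+12d\,4^{-k}\,\mathbf 1\{0<t\le2\nu\}.
\]
\end{lemma}

\begin{proof}
Fix a coordinate and let $u=X_i-\E[X_i\,|\,\theta]$. Let $\sigma$ be its
spectral measure for $-\gen$, which has total mass at most one. The mean
squared error of this coordinate is $\int e_N\,d\sigma$, where
\[
e_N(s)=\frac1{N^2}\sum_{a,b=1}^Ne^{-s|a-b|}
\le\min\Big\{1,\frac{1+2/s}N\Big\}\le\frac1N+\frac3{1+Ns}.
\]
If $0<t\le2\nu$, use \eqref{eq:resolvent} with $\lambda=1/N$. It bounds the
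integral by $7/N+12\cdot4^{-k}$, and $7\le3/\nu$. If $t=0$ or $t>2\nu$, every
posterior has spectral gap at least $\nu$, so the integral is at most
$(1+2/\nu)/N$. Now sum over the coordinates.
\end{proof}

\paragraph{Three laws.}
Suppose first that $x_{0,0}$ is an exact draw from $\pi$. We use the
coordinates
\[
(x_{0,0};\ \zeta_0,y_0,\upsilon_0;\ \dots;\
\zeta_{J-1},y_{J-1},\upsilon_{J-1};\ X).
\]
Passing from $\xi'$ to $y$ is an invertible linear change of variables. Write
$\pi_j=\pi_{jh,\theta_j}$, let $m_j$ be its mean, and put
\[
p_j=\int\N(hx,hI)\,\pi_j(dx),\qquad
\tilde p_j=\frac1N\sum_{i=1}^N\N(hx_{j,i},hI).
\]
We define three laws by the conditional distribution of each coordinate given
the earlier ones. In all three, $x_{0,0}\sim\pi$, each $\upsilon_j$ is standard
Gaussian, and the $x_{j,i}$ are the functions of the coordinates specified by
steps 1 and 3.
\begin{center}
\begin{tabular}{@{}cccc@{}}
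\toprule
 & $\zeta_j$ & $y_j$ & $X$\\
\midrule
$\sQ$ & $\rho$ & $\N(h\bar x_j,hI)$ & $\N(\theta_J/t_*,I/t_*)$\\
$\sP$ & $\rho$ & $p_j$ & $\pi_J$\\
$\sM$ & exact & $\tilde p_j$ & $\pi_J$\\
\bottomrule
\end{tabular}
\end{center}
Here ``exact'' means the following. We run the Langevin diffusion for $\pi_j$
from $x_{j,0}$, and define $\zeta_j$ so that step 1 reproduces its values at the
multiples of $\eta$. The law $\sQ$ is that of the output of the flow. By Bayes'
rule, $\sP$ corresponds to $\Pi$. The law $\sM$ is used only in the analysis.

\paragraph{Equilibrium under $\sM$.}
We claim that $y_{<j}=(y_0,\dots,y_{j-1})$ has the same law under $\sM$ and
$\sP$, and that $x_{j,0}\sim\pi_j$ given $y_{<j}$ under $\sM$. This holds for
$j=0$. Suppose it holds for $j$. By invariance of the diffusion, each $x_{j,i}$
has law $\pi_j$ given $y_{<j}$, and so
\begin{equation}
\E_\sM[\tilde p_j\,|\,y_{<j}]=p_j .
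\label{eq:unbiased}
\end{equation}
The increment $y_j$ and the index $I$ chosen in step 3 can be generated in the
opposite order: take $I$ uniform, and then $y_j\sim\N(hx_{j,I},hI_d)$. Given
$y_{<j}$, the pair $(x_{j+1,0},y_j)$ therefore has the law that $(X,y_j)$ has
under $\sP$. This proves the claim for $j+1$.

\paragraph{Relative entropies.}
All expectations in this paragraph are under $\sM$. The chain rule produces
four kinds of terms.

\emph{Discretization.} The drift is $(L+t_*)$-Lipschitz. A stationary Langevin
diffusion satisfies $\E|x_s-x_0|^2\le2ds$, by the spectral theorem. Let $s^-$
be $s$ rounded down to a multiple of $\eta$. By Girsanov's theorem, the
coordinates $\zeta_j$ contribute at most
\[
\sum_{j<J}\frac14\int_0^N\E\big|\nabla U_{jh,\theta_j}(x_s)
-\nabla U_{jh,\theta_j}(x_{s^-})\big|^2ds
\le JN(L+t_*)^2d\eta=:E_1 .
\]

\emph{Mixture against Gaussian.} Condition on the $x_{j,i}$. Let $v$ and $v'$
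be independent uniform picks from the $x_{j,i}-\bar x_j$, and let
$B=\max_i|x_{j,i}-\bar x_j|$. Jensen's inequality in $\xi$, followed by
Hoeffding's lemma, gives
\[
\KL\big(\tilde p_j\,\|\,\N(h\bar x_j,hI)\big)
=\E_{v,\xi}\log\E_{v'}e^{hv\cdot v'+\sqrt h\,v'\cdot\xi-h|v'|^2/2}
\le\E_v\log\E_{v'}e^{hv\cdot v'}\le\tfrac12h^2B^4 .
\]
Each $x_{j,i}$ has marginal law $\pi$, so $\E B^4\le80Nd^2$. The sum over $j$
is at most $E_2:=40t_*hNd^2$.

\emph{Last layer.} The density of $\pi_J$ relative to $\N(\theta_J/t_*,I/t_*)$
is proportional to $e^{-V}$. By the Gaussian log-Sobolev inequality, their
expected relative entropy is at most
$\E_\pi|\nabla V|^2/(2t_*)\le dL/t_*=:E_3$.

\emph{Error of the mean.} By \eqref{eq:unbiased}, $p_j$ minimizes
$\E\,\KL(\tilde p_j\|q)$ among laws $q$ that depend only on $y_{<j}$. Hence
\[
\E\,\KL(\tilde p_j\|p_j)\le\E\,\KL\big(\tilde p_j\|\N(hm_j,hI)\big)
=\E\,\KL\big(\tilde p_j\|\N(h\bar x_j,hI)\big)+\tfrac h2\E|\bar x_j-m_j|^2 .
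\]
Lemma~\ref{lem:average} applies because of the equilibrium property. At most
$2\nu/h$ indices satisfy $0<jh\le2\nu$, and $12\nu d\,4^{-k}\le48\nu D\le2D$.
So the last terms sum to at most $E_4+2D$, where $E_4:=2t_*d/(\nu N)$.

Put $\delta=\varepsilon^2/24$. Choose $t_*$, $N$, $h$ and $\eta$, in this order,
so that $E_3$, $E_4$, $E_2$ and $E_1$ are each at most $\delta$. This is
possible with $J$, $N$ and $1/\eta$ polynomial in $d$, $L$, $1/\nu$ and
$1/\varepsilon$. Then
\begin{equation}
\KL(\sM\|\sQ)\le3\delta,\qquad\KL(\sM\|\sP)\le3\delta+2D .
\label{eq:twoKL}
\end{equation}
Pinsker's inequality gives
$\TV(\sQ,\sP)\le\sqrt{6\delta}+\sqrt D=\varepsilon/2+\sqrt D$.

For any $\mu\ll\mu'$ one has $\E_\mu|\log(d\mu/d\mu')|\le\KL(\mu\|\mu')+2/e$.
Since $\log w=\log(d\sM/d\sQ)-\log(d\sM/d\sP)$, it follows from
\eqref{eq:twoKL} that $\E_\sM|\log w|\le2(1+D)$. By Markov's inequality and
$\TV(\sM,\sQ)\le\varepsilon/4$, we have $|\log w|\le20(1+D)$ with
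$\sQ$-probability at least $0.9-\varepsilon/4$.

\paragraph{Initialization.}
We use the following result of \citet{chewi2022}. Under \eqref{eq:PI} and
$\|\nabla^2V\|\le L$, the Langevin algorithm started from $\mu_0$ reaches total
variation error $\varepsilon/2$ in a number of steps polynomial in $d$, $L\CP$,
$1/\varepsilon$ and $\sup\log(\mu_0/\pi)$.

Take $\mu_0=\N(0,I/(2L))$ and $g=\log(\mu_0/\pi)$. Then $\nabla^2g\preceq-LI$
and $\E_\pi g\le0$, so
\[
\sup g\le\E_\pi g+\frac{\E_\pi|\nabla g|^2}{2L}\le d+4LR^2 .
\]
The seed $\omega$ has the same law under $T_\#\rho$ and $\Pi$. Given $\omega$,
the other coordinates follow $\sQ$ and $\sP$, respectively, conditioned on
$x_{0,0}$. The total variation distance and the probability bounded above are
therefore averages of $[0,1]$-valued functions of $x_{0,0}$. Each changes by at
most $\varepsilon/2$ when the exact draw is replaced by the Langevin output.
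This proves the theorem.

\paragraph{The corollary.}
Increase $K$ until equality holds in the hypothesis, which is allowed because
$L\CP\ge1$. Then $\nu\le1/32$ and $D=\varepsilon^2/4$. Apply the theorem with
$\varepsilon/2$, and use \eqref{eq:weights}.

Let $(z,z')$ be a step of the stationary autoregression. The stationary
acceptance rate of the transformed random walk is
$\E\min\{w(z),w(z')\}\ge1-2\E_\rho(1-w)_+\ge1-2\varepsilon$. A rejection within
$m$ steps thus has probability at most $2m\varepsilon$. Starting from $\rho$
adds at most $\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The hard target concentrates near a randomly embedded flat torus, whose volume
determines $Z$. Let $n=\lfloor c_0d/\log d\rfloor$, where the small constant
$c_0$ is fixed below. We carry out the construction for two primes,
\[
p_0\in[(100n)^n,\,2(100n)^n],\qquad p_1\in[(1000n)^n,\,2(1000n)^n],
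\]
and write $p$ for either of them.

\subsubsection{The torus}

Let $\Gamma=n^{-1}\Z^n$, and draw $a$ uniformly from $(\Z/p\Z)^n$. Define
$\iota(v)=a\cdot nv\bmod p$ on $\Gamma$, and put $\Lambda=\ker\iota$ and
$\Tor=\R^n/\Lambda$. A nonzero $v\in\Gamma$ with $n\|v\|_\infty<p$ belongs to
$\Lambda$ with probability $1/p$. So, except with probability $(4n+1)^n/p$,
\begin{equation}
\Lambda\cap[-2,2]^n=\{0\}.
\label{eq:noshort}
\end{equation}
In that case $a\ne0$ and $\mathrm{vol}(\Tor)=p/n^n$.

The dual lattice is $n(\Z^n+\Z a/p)$. Put $\epsilon=10^{-5}$. By a volume
comparison, at most $(10\epsilon p/n)^n$ integer vectors have length at most
$\epsilon p/\sqrt n$. Each $ja$ with $1\le j<p$ is uniform modulo $p$. Hence a
nonzero dual vector of length at most $\epsilon\sqrt n$ exists with probability
at most $p(10\epsilon/n)^n\le2\cdot10^{-n}$. If there is none, Fourier expansion
shows that the uniform law on $\Tor$ has Poincar\'e constant at most $C/n$.

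\subsubsection{The embedding}

Fix a smooth $\varphi\ge0$ supported in $[-\frac12,\frac12]$ with
$\int\varphi^2=1$. For $s\in\R$, let $e(s)$ be the unit vector proportional to
$(\varphi(s-v))_{v\in\Z/n}$. Put
$\psi(u)=\bigotimes_ie(u_i)\in\ell^2(\Gamma)$. The entry $\psi_v(u)$ depends
only on $u-v$, and it vanishes unless $\|u-v\|_\infty<\frac12$.

As $n\to\infty$, the function $k(s,s')=\langle e(s),e(s')\rangle$ converges
uniformly, with all derivatives, to $\int\varphi(s-v)\varphi(s'-v)\,dv$. For
large $n$ we therefore have $|e'|\ge c$ and $0\le k(s,s')\le\exp(-c(s-s')^2)$.
Also, $\log k$ and its first derivatives vanish on the diagonal. For unit
vectors $z\in\R^n$ it follows that
\begin{equation}
|\psi|=1,\qquad|\partial_z\psi|\ge c,\qquad
|\partial_z^j\psi|\le C\ \ (j\le5),\qquad
\langle\psi(u),\psi(u')\rangle\le e^{-c|u-u'|^2}.
\label{eq:psi}
\end{equation}
For the upper bounds on derivatives, differentiate
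$\exp\sum_i\log k(u_i+sz_i,u_i+s'z_i)$ at $s=s'=0$. A derivative of the exponent
of order $m\ge2$ is at most $C\sum_i|z_i|^m\le C$.

Fold $\psi$ into $\bar\psi:\Tor\to\R^p$ by summing the entries that share a
value of $\iota$. By \eqref{eq:noshort}, the bounds \eqref{eq:psi} hold for
$\bar\psi$ with the distance of $\Tor$.

Let $\mathcal S$ consist of all vectors $\bar\psi(u)$,
$\bar\psi(u)-\bar\psi(u')$ and $\partial_z^j\bar\psi(u)$, with $j\le4$ and
$|z|=1$. The torus is covered by $p$ cubes of side $1/n$, so $\mathcal S$ has
$s$-nets of size $p^2(C/s)^{2n}$ for $s\le1$. By Dudley's inequality,
$\E\sup_{y\in\mathcal S}|\xi\cdot y|\le C\sqrt{\log p}\le C\sqrt{c_0d}$ for a
standard Gaussian $\xi$.

Let $\Xi$ be a $d\times p$ matrix with independent $\N(0,1/d)$ entries. The
matrix deviation inequality \citep[Section~9.1]{vershynin2018} states that,
with probability at least $1-2e^{-n}$,
\[
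\sup_{y\in\mathcal S}\big||\Xi y|-|y|\big|
\le\frac C{\sqrt d}\Big(\E\sup_{y\in\mathcal S}|\xi\cdot y|
+\sqrt n\sup_{y\in\mathcal S}|y|\Big).
\]
The right side is at most $\tau:=C\sqrt{c_0}$, which we can make as small as we
wish. On this event, $\Phi=A\Xi\bar\psi$ satisfies, for any $A>0$,
\begin{equation}
\begin{gathered}
\big||\Phi|-A\big|\le\tau A,\qquad|\partial_z\Phi|\ge cA,\qquad
|\partial_z^j\Phi|\le CA\ \ (j\le4),\\
|\Phi(u)-\Phi(u')|\ge c_1A\min\{1,\dist(u,u')\},
\end{gathered}
\label{eq:Phi}
\end{equation}
where $c_1>0$ does not depend on $\tau$. The last bound follows from Taylor's
formula at small distances and from the deviation bound at the others. Mixed
derivatives are bounded by polarization.

By \eqref{eq:Phi}, the vector $\Phi(u')-\Phi(u)$ is within
$(C/A)|\Phi(u')-\Phi(u)|^2$ of the tangent space at $\Phi(u)$. So $\Phi(\Tor)$
has reach at least $cA$ \citep[Theorem~4.18]{federer1959}. Take $A$ to be a
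large constant, and put $r(x)=\dist(x,\Phi(\Tor))$. Each $x$ with $r(x)<10$ then
has a unique nearest point $\Phi(u(x))$, and implicit differentiation gives
\[
Du=H^{-1}D\Phi^\top,\qquad
H=D\Phi^\top D\Phi-(x-\Phi)\cdot D^2\Phi,\qquad cI\preceq H\preceq CI .
\]
On this tube, $u$ and $H$ have bounded directional derivatives of orders one
and two, and $r^2$ has a bounded Hessian. The coarea factor of $u$ is
$\mathcal J=\det(D\Phi^\top D\Phi)^{1/2}/\det H$. These matrices are
$n\times n$, so $\log\mathcal J$ and its first two directional derivatives are
$O(n)$.

\subsubsection{The target}

Put $x_0=\Phi(0)$, $\alpha=1/(12A)$ and $b(x)=\frac\alpha2|x-x_0|^2$. Then
$|\nabla b|\le\frac14$ on the tube. Fix a smooth nondecreasing function $g$
that equals $r^2/2$ on $[0,2]$, is constant on $[7,\infty)$, and satisfies
\[
g'\ge1\text{ on }[1,4],\qquad g''\le-2\alpha\text{ on }[4,6],\qquad
g'\le4\alpha\text{ on }[5,\infty).
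\]
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,2]$ and to $1$ on
$[3,\infty)$. With $\beta=C_1d$ for a large constant $C_1$, define
\begin{equation}
V=\beta\{g(r)+\chi(r)b\}-\{1-\chi(r)\}\log\mathcal J .
\label{eq:V}
\end{equation}
This potential is smooth and satisfies $\|\nabla^2V\|\le Cd$. Where $r\ge7$, it
equals the background $\beta\{g(7)+b\}$. Also,
$d=\E_\pi[\nabla V\cdot(X-x_0)]\ge\alpha\beta\,\E_\pi|X-x_0|^2-C\beta$, so
$\E_\pi|X-x_0|^2\le C$.

\begin{lemma}
\label{lem:target}
The Poincar\'e constant of $\pi$ is at most $C/n$. Moreover, $Z$ is within a
factor $2$ of $\Omega\,\mathrm{vol}(\Tor)$, where
$\Omega=\int_{\R^{d-n}}e^{-\beta|y|^2/2}dy$.
\end{lemma}

\begin{proof}
For a vector field $Y$, expanding $\E_\pi|\nabla f-fY|^2\ge0$ gives
\begin{equation}
\E_\pi|\nabla f|^2\ge\E_\pi\big[f^2\,(Y\cdot\nabla V-\dv Y-|Y|^2)\big].
\label{eq:hardy}
\end{equation}
We treat functions supported in each of three overlapping regions.

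\emph{The region $r\ge5$.} Here $|x-x_0|\ge5$, so
$\nabla V\cdot(x-x_0)\ge\alpha\beta|x-x_0|^2/5$. With
$Y=\alpha\beta(x-x_0)/10$, the bracket in \eqref{eq:hardy} is at least
$(\alpha\beta)^2/4-\alpha\beta d/10\ge c\beta$.

\emph{The region $1\le r\le6$.} Write $\partial_r=\nabla r\cdot\nabla$ and
$q=\partial_rV-\Delta r$, and take $Y=\frac12q\nabla r$. The bracket equals
$q^2/4-\partial_rq/2$. Both $\Delta r$ and
$\partial_r\Delta r=-\|\nabla^2r\|_{\mathrm{HS}}^2$ are $O(d)$. For $r\le4$ we
have $q\ge\frac34\beta-Cd\ge\beta/2$, so the bracket is at least
$\beta^2/16-C\beta$. For $r\ge4$ we have $\partial_r^2V\le-\alpha\beta$, so it
is at least $(\alpha\beta-Cd)/2$. In both cases it is at least $c\beta$.

\emph{The region $r\le2$.} Let $u$ be uniform on $\Tor$, let
$y\sim\N(0,I_d/\beta)$ be independent of it, and let $P_u$ project on the normal
space at $\Phi(u)$. For $f$ supported in $\{r\le2\}$, put
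$\tilde f(u,y)=f(\Phi(u)+P_uy)\mathbf 1\{|P_uy|\le2\}$. The coarea formula gives
\begin{equation}
Z\,\E_\pi f=\Omega\,\mathrm{vol}(\Tor)\,\E\tilde f .
\label{eq:coarea}
\end{equation}
If $f$ is smooth, then so is $\tilde f$, and
$|\nabla\tilde f|\le C(1+|y-P_uy|)\widetilde{|\nabla f|}$. Given $u$, the vector
$y-P_uy$ is independent of $P_uy$ and has second moment $n/\beta\le1$. The law
of $(u,y)$ has Poincar\'e constant at most $C/n$. Hence
$\E_\pi|\nabla f|^2\ge cn\,\E_\pi f^2$ whenever $\E_\pi f=0$.

Now choose smooth nonnegative functions $\chi_1,\chi_2,\chi_3$ of $r$ with
$\sum_i\chi_i^2=1$ and bounded derivatives, supported in $\{r\le2\}$,
$\{1\le r\le6\}$ and $\{r\ge5\}$, respectively. Then
\begin{equation}
\E_\pi|\nabla f|^2\ge\sum_i\E_\pi|\nabla(\chi_if)|^2-C\,\E_\pi f^2 .
\label{eq:ims}
\end{equation}
Subtract a constant from $f$ so that $\E_\pi[\chi_1f]=0$. The three estimates
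then give $\E_\pi|\nabla f|^2\ge(cn-C)\E_\pi f^2$, which proves the first claim.

Taking $f=1$ in \eqref{eq:ims} shows that $\pi(r>2)\le C/\beta$. Apply
\eqref{eq:coarea} to the indicator of $\{r\le2\}$, and note that
$\Pr(|P_uy|\le2)\ge3/4$. This proves the second claim.
\end{proof}

The potential $x\mapsto V(x_0+x/\sqrt{Cd})$ has Poincar\'e constant at most
$Cd/n\le C\log d$, so it belongs to $\mathcal V$. This rescaling multiplies $Z$
by the same factor for both primes. We may therefore work with \eqref{eq:V} and
reveal $x_0$ to the algorithm. Since $p_1/p_0\ge10^n/2$, there is a number $Z_*$
such that
\begin{equation}
Z\le Z_*\ \text{ if }p=p_0,\qquad Z\ge e^{2n}Z_*\ \text{ if }p=p_1 .
\label{eq:gap}
\end{equation}

\subsubsection{Queries do not reveal the prime}

Write $\Phi(u)=A\sum_{v\in\Gamma}\psi_v(u)\xi_v$, where the label $\xi_v$ is
column $\iota(v)$ of $\Xi$. We answer $Q\le e^{n/5}$ queries with a simulator
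that reads labels but does not know $p$ or $a$.

The simulator keeps a list of centres $u_i\in\R^n$. It has read the labels on
the set $S$ of grid points within sup-distance $2$ of some centre. The first
centre is $0$, which determines $x_0$. Let
$\Phi_S(u)=A\sum_{v\in S}\psi_v(u)\xi_v$.

On a query $x$, the simulator returns the background if $|x|>2A$ or
$\max_ux\cdot\Phi_S(u)\le0$. Otherwise it adds a maximizer $\hat u$ to the list
and reads the new labels. It then evaluates \eqref{eq:V} and its derivatives
with the patch $\{\Phi(u):|u-\hat u|\le1\}$ in place of the torus, answering
arbitrarily if this is undefined.

Say that a \emph{collision} occurs if $u_i-u_j+[-5,5]^n$ contains a nonzero
point of $\Lambda$ for some $i$ and $j$.

\paragraph{The simulator is correct until a collision.}
Fix $a$ satisfying \eqref{eq:noshort}, and consider a query with $|x|\le2A$.
Given the past, the unread columns of $\Xi$ are still independent Gaussians.
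Let $\bar\Phi$ be the conditional mean of $\Phi$. The Gaussian process
$x\cdot(\Phi-\bar\Phi)(u)$ has standard deviation at most $2A^2/\sqrt d$. Its
increments have standard deviation at most
$2A^2|\bar\psi(u)-\bar\psi(u')|/\sqrt d$. By Dudley's inequality and Gaussian
concentration, after enlarging the constant in $\tau$,
\begin{equation}
\sup_u|x\cdot(\Phi-\bar\Phi)(u)|\le\tau A^2
\label{eq:fresh}
\end{equation}
with probability at least $1-2e^{-n}$.

If there has been no collision, the read columns that contribute to a given $u$
all come from one translate of $S$. So $\bar\Phi(u)=\Phi_S(u+\lambda)$ for some
$\lambda\in\Lambda$, and $\bar\Phi(u)=\Phi_S(u)$ wherever $\Phi_S(u)\ne0$.

Suppose that \eqref{eq:Phi} and \eqref{eq:fresh} hold. If $r(x)>8$, both the
true and the simulated answer are the background. If $r(x)\le8$, then
$|x|\le2A$, the maximum is positive, and
$x\cdot\Phi(\hat u)\ge x\cdot\Phi(u(x))-2\tau A^2$. Together with
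\eqref{eq:Phi}, this gives $|x-\Phi(\hat u)|^2\le64+8\tau A^2$. Hence
\[
|\Phi(\hat u)-\Phi(u(x))|\le16+3\sqrt\tau A<c_1A/2
\]
for large $A$ and small $c_0$. Thus $\dist(\hat u,u(x))<\frac12$. The nearest
point lies in the interior of the patch, and the answer is correct.

\paragraph{Collisions are rare.}
Consider an ideal run, in which all labels on $\Gamma$ are independent. Its law
does not depend on $p$, and it is independent of $a$. It can be coupled with the
periodic run so that the two agree until the first collision.

Each new centre lies within sup-distance $3$ of an earlier one. The boxes
$u_i-u_j+[-5,5]^n$ therefore contain only grid points with $n\|v\|_\infty<p$,
and they contain at most $(Q+1)^2(11n)^n$ of them. A collision has probability
at most $(Q+1)^2(0.11)^n$.

\paragraph{Conclusion.}
Let $\mathcal D_i$ be the law of $V$ for $p=p_i$, conditioned on the good
events of the construction. These fail with probability $O(e^{-n})$. Adding the
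failure probabilities above, the laws of the output of the algorithm under
$\mathcal D_0$ and $\mathcal D_1$ are within $e^{-n/2}$ in total variation, for
large $n$. Choose $c$ so that $\ell\le n/5$. Part (i) now follows from
\eqref{eq:gap}.

For part (ii), Markov's inequality gives $\Pr(W>e^nZ_*)\le e^{-n}$ under
$\mathcal D_0$. Under $\mathcal D_1$, by \eqref{eq:gap},
\[
\E\min\{1,W/Z\}\le e^{-n}+\Pr(W>e^nZ_*)\le2e^{-n}+e^{-n/2}\le e^{-\ell}.
\]
The same bound must hold for at least one target drawn from $\mathcal D_1$.
\qed

\end{document}
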